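# Market Selection without the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the repeated binary prediction market of Kets, Pennock, Sethi, and Shah (2014). Their main theorem says that if all traders use Kelly betting and one of them is strictly the most accurate, then almost surely this trader acquires all the wealth and the price tends to his belief. We prove it in full by summing a geometric series, without the law of large numbers, martingale convergence, or the propositions used in the original proof. We also reprove their fixed-point theorem for two traders. Their selection theorem for general strategies is false as stated; we give a counterexample, and prove the theorem under a cap on the bets of the most accurate trader. Finally, for two traders with a common small Kelly fraction $c$ and beliefs on opposite sides of the truth, the same method shows that both survive and that the long-run mean squared error of the price is $O(c)$.

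## Introduction

A prediction market that runs for many periods moves wealth toward the traders whose bets succeed, and thereby changes whose opinions its price reflects. Kets et al. (2014) study this process in a model with fixed beliefs, fixed strategies, and independent trials of one binary event.

They state three theorems. The first identifies the states of a two-trader market in which expected wealth does not move. The second asserts that, whatever the strategies, the more accurate of two traders takes over when the truth does not lie strictly between their beliefs. The third says that among Kelly traders, a uniquely most accurate one takes over. We regard the third as the main theorem, since it is the one announced in their abstract and the only one for arbitrarily many traders. We treat all three, and keep their numbering.

Our proof of the main theorem rests on one observation. A small power of the ratio between a rival's wealth and the best trader's wealth shrinks, in expectation, by a fixed factor in each period. Its sum over all periods therefore has finite mean, so its terms tend to zero. The original proof imports formulas for prices and for cumulative wealth, passes to normalized logarithms, and invokes the strong law of large numbers. That proof is also brief once its ingredients are granted. The gain here is that nothing has to be granted: the argument starts from the payoff of a single bet, and it yields an exponential rate along the way.

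The second theorem cannot be proved at its stated strength. A trader who knows the true probability, but bets too aggressively, can fail to take over. We prove the conclusion when this trader stakes no more than a Kelly bettor who knew the truth would. The corrected theorem allows any number of traders and covers the two-trader markets with beliefs on one side of the truth that Kets et al. simulate. We then bound the long-run errors of wealth and price for two cautious fractional Kelly traders whose beliefs bracket the truth. This establishes the small-fraction limit that Kets et al. conjecture.

The subject goes back to Kelly (1956) and Blume and Easley (1992). Beygelzimer, Langford, and Pennock (2012) observe that Kelly traders redistribute wealth by Bayes' rule. The device we apply is classical in statistics: fractional moments of likelihood ratios appear in Chernoff (1952), and are used for posterior concentration under misspecification by Kleijn and van der Vaart (2006) and Ramamoorthi, Sriram, and Martin (2015). Our one lemma is the standard geometric drift bound (Meyn and Tweedie 1993). We claim only the application of these tools to this market. Later selection results rely on drift criteria of Lamperti type (Bottazzi and Dindo 2022), or on the martingale strong law and the ergodic theorem (Badulina, Shatilovich, and Zhitlukhin 2024).

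That luck can decide the winner under general strategies was discovered by Bottazzi and Giachini (2019a), and our counterexample is an instance of their phenomenon. Bottazzi and Giachini (2017; 2019b) study fractional Kelly traders, giving a diffusion approximation and conditions for joint survival. Dindo and Massari (2020) prove accuracy results for economies in which agents mix their beliefs with the market's. Our last theorem adds a short proof and an explicit bound to this line of work.

## Preliminaries

There are $n$ traders with beliefs $0<p_1\le\dots\le p_n<1$, not all equal. Their initial wealth levels $w_i^0$ are positive and sum to $1$. The outcomes $X^1,X^2,\dots$ are independent Bernoulli variables with mean $p^*$.

At a price $p\in(0,1)$, trader $i$ stakes a fraction $b_i(p)\in[0,1)$ of his wealth. If $p<p_i$, he buys contracts that cost $p$ and pay $1$ on a success. If $p>p_i$, he buys contracts that cost $1-p$ and pay $1$ on a failure. The function $b_i$ vanishes exactly at $p_i$, and weakly increases as $p$ moves away from $p_i$ in either direction.

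The price $p_m^t$ in period $t$ is determined by the past and equates the numbers of contracts on the two sides. As in Kets et al., its existence is part of the model; it is automatic for continuous strategies. It lies in $[p_1,p_n]$, because outside this interval everyone takes the same side. When discussing a single period $t$, we write $p$, $X$, $w_i$ and $w_i'$ for $p_m^t$, $X^t$, $w_i^{t-1}$ and $w_i^t$. We write $\mathbb E_t$ for expectation given the outcomes before period $t$.

Following Beygelzimer, Langford, and Pennock (2012) and Bottazzi and Giachini (2019b), we describe a bet by an *effective belief*

$$
\pi_i=\pi_i(p)=\begin{cases}p+(1-p)\,b_i(p)&\text{if }p\le p_i,\\ p-p\,b_i(p)&\text{if }p\ge p_i,\end{cases}
$$

which lies in $(0,1)$. In both cases, trader $i$ holds a signed position of $w_i(\pi_i-p)/(p(1-p))$ contracts, each with net payoff $X-p$. Hence

$$
\frac{w_i'}{w_i}=1+\frac{(\pi_i-p)(X-p)}{p(1-p)}=\begin{cases}\pi_i/p&\text{if }X=1,\\ (1-\pi_i)/(1-p)&\text{if }X=0.\end{cases}\tag{1}
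$$

Market clearing says that the positions sum to zero, that is,

$$
\sum_i w_i(\pi_i-p)=0.\tag{2}
$$

In particular, wealth levels remain positive and continue to sum to $1$.

A *Kelly* trader stakes $(p_i-p)/(1-p)$ if $p\le p_i$ and $(p-p_i)/p$ otherwise, so $\pi_i=p_i$. A *$c$-Kelly* trader, with $0<c\le1$, stakes $c$ times as much, so $\pi_i=p+c(p_i-p)$. An *$\eta$-CRRA* trader, with $\eta>0$, maximizes the expected utility of $w_i'$ under his belief, with marginal utility $w^{-\eta}$. By (1), his first-order condition is

$$
\frac{\pi_i}{1-\pi_i}=\left(\frac{p_i}{1-p_i}\right)^{1/\eta}\left(\frac{p}{1-p}\right)^{1-1/\eta}.\tag{3}
$$

All of our convergence results come from the following fact.

**Lemma 1.** *Let $Z_t\ge0$ be determined by the first $t$ outcomes. Suppose that $\mathbb E_t[Z_t]\le\rho Z_{t-1}+C$ for all $t\ge1$, where $0\le\rho<1$ and $C\ge0$. Then $\mathbb E[Z_t]\le\rho^tZ_0+C/(1-\rho)$. If $C=0$, then $Z_t\to0$ almost surely.*

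*Proof.* The bound follows by induction. If $C=0$, it gives $\mathbb E[\sum_t Z_t]\le Z_0/(1-\rho)$. The series is thus almost surely finite, and its terms tend to zero. □

## Theoretical Results

We begin with general strategies and then specialize. The three subsections are independent, so the main theorem (Theorem 3) can be read at once.

### Expected Wealth and Prices

The fixed-point theorem can be read off from (1) and (2).

**Theorem 1.** *Let $n=2$, and consider a state $w_1,w_2\ge0$ with $w_1+w_2=1$ in which $\mathbb E_t[w_i']=w_i$ for both traders. Then either one trader has all the wealth, or $p=p^*$ and $(w_1,w_2)$ is the unique pair in $(0,1)^2$ that sums to $1$ and clears the market at $p^*$.*

*Proof.* If both wealth levels are positive, then (2) forces $p_1<p<p_2$, so $\pi_1<p<\pi_2$. By (1),

$$
0=\mathbb E_t[w_2']-w_2=\frac{w_2(\pi_2-p)(p^*-p)}{p(1-p)}.
$$

Hence $p=p^*$, and (2) determines $w_2/w_1=(p^*-\pi_1(p^*))/(\pi_2(p^*)-p^*)$. □

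Theorem 2 of Kets et al. asserts that if $n=2$ and $p^*\le p_1$, then $w_1^t\to1$ and $p_m^t\to p_1$ almost surely, for all admissible strategies. Their argument shows that $w_2^t$ converges and excludes limits in $(0,1)$, but it does not exclude the limit $1$. The gap cannot be closed.

**Proposition 1.** *Let $n=2$, $p^*=p_1=1/2$ and $p_2=2/3$. Let trader 1 use $\frac15$-CRRA betting and trader 2 use Kelly betting. For any positive initial wealth levels, $\Pr(w_1^t\to1)<1$.*

*Proof.* We have $\pi_2=2/3$, and (3) gives $\pi_1=(1-p)^4/(p^4+(1-p)^4)$. Both strategies are continuous and admissible. Put $Z_t=(w_1^t/w_2^t)^{1/2}$. By (1),

$$
\mathbb E_t[Z_t]=h(p)Z_{t-1},\qquad h(p)=\tfrac12\sqrt{3\pi_1/2}+\tfrac12\sqrt{3(1-\pi_1)}.
$$

At $p=2/3$ we have $\pi_1=1/17$, so $h(2/3)<(0.3+1.7)/2=1$. By (2), $0\le2/3-p\le Z_{t-1}^2$. Since $h$ is continuous, there is a $z>0$ such that $h(p)\le1$ whenever $Z_{t-1}\le z$. Considering the cases $Z_{t-1}\le z$ and $Z_{t-1}>z$ separately, we obtain

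$$
\mathbb E_t[\min(Z_t,z)]\le\min(Z_{t-1},z).
$$

Each success multiplies $w_1/w_2$ by $\pi_1/\pi_2\le3/4$, so $\Pr(Z_T<z)>0$ for some $T$. For all $t\ge T$, it follows that

$$
\mathbb E[\min(Z_t,z)]\le\mathbb E[\min(Z_T,z)]<z.
$$

If $w_1^t\to1$ almost surely, the left side would tend to $z$ by bounded convergence. This is a contradiction. □

A cap on the bets of trader 1 restores the conclusion, with no further restriction on his rivals.

**Theorem 2.** *Let $n\ge2$ and $p^*\le p_1<p_2$. Suppose that $b_1(p)\le1-p^*/p$ for all $p\in[p_1,p_n]$. Then, almost surely, $w_1^t\to1$ and $p_m^t\to p_1$.*

*Proof.* Pool the rivals by setting $x=\pi_1$ and $y=\sum_{i\ge2}w_i\pi_i/(1-w_1)$. Their total wealth obeys (1) with effective belief $y$, and (2) becomes

$$
w_1(p-x)=(1-w_1)(y-p).\tag{4}
$$

The cap says that $x\ge p^*$. Since $p\ge p_1$, we get $p^*\le x\le p\le y$.

Let $m=(p_1+p_2)/2$. If $p\ge m$, then $p-x\ge m\,b_1(m)$. If $p<m$, then $y-p\ge(1-m)\min_{i\ge2}b_i(m)$. Thus $y-x\ge\gamma$ for a constant $\gamma>0$.

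For $Z_t=((1-w_1^t)/w_1^t)^{1/2}$, Equation (1) gives

$$
\begin{aligned}
\frac{\mathbb E_t[Z_t]}{Z_{t-1}}&=p^*\sqrt{\frac yx}+(1-p^*)\sqrt{\frac{1-y}{1-x}}\\
&\le\sqrt{xy}+\sqrt{(1-x)(1-y)}\\
&\le1-\tfrac12(\sqrt y-\sqrt x)^2\le1-\gamma^2/8.
\end{aligned}
$$

The first inequality raises the weight on the larger square root from $p^*$ to $x$. The second uses $\sqrt{(1-x)(1-y)}\le1-(x+y)/2$. By Lemma 1, $Z_t\to0$, and so $w_1^t\to1$, almost surely.

Finally, (4) gives $p\,b_1(p)=p-x\le Z_{t-1}^2\to0$. When $p\ge p_1+\varepsilon$, the left side is at least $p_1b_1(p_1+\varepsilon)>0$. Hence $p_m^t\to p_1$. □

Exchanging success and failure gives the corresponding result for $p^*\ge p_n>p_{n-1}$. The cap holds whenever $\pi_1$ lies between $p_1$ and the price. This is the case for $c$-Kelly betting and, by (3), for $\eta$-CRRA betting with $\eta\ge1$.

### Kelly Traders

We now prove the main theorem. Let $L(q)=p^*\log q+(1-p^*)\log(1-q)$.

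**Theorem 3.** *Suppose that every trader uses Kelly betting, and that $L(p_j)>L(p_i)$ for all $i\ne j$. Then, almost surely, $w_j^t\to1$, $w_i^t\to0$ for all $i\ne j$, and $p_m^t\to p_j$.*

*Proof.* Fix $i\ne j$, and let

$$
\phi(s)=p^*\left(\frac{p_i}{p_j}\right)^s+(1-p^*)\left(\frac{1-p_i}{1-p_j}\right)^s.
$$

Since $\phi(0)=1$ and $\phi'(0)=L(p_i)-L(p_j)<0$, some $s\in(0,1]$ has $\phi(s)<1$. By (1), the variable $Z_t=(w_i^t/w_j^t)^s$ satisfies $\mathbb E_t[Z_t]=\phi(s)Z_{t-1}$. By Lemma 1, $w_i^t\le Z_t\to0$ almost surely. Hence $w_j^t\to1$, and (2) gives $p_m^t=\sum_k w_k^{t-1}p_k\to p_j$. □

The same lines give a bound at every horizon, namely $\mathbb E[w_i^t]\le(w_i^0/w_j^0)^s\,\phi(s)^t$.

### Fractional Kelly Traders

Consider two $c$-Kelly traders with the same $c$ and with $p_1<p^*<p_2$. Put

$$
d=p_2-p_1,\qquad\alpha_1=\frac{p_2-p^*}{d},\qquad\alpha_2=\frac{p^*-p_1}{d}.
$$

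The pair $(\alpha_1,\alpha_2)$ is the interior fixed point of Theorem 1. Kets et al. conjecture that long-run expected wealth approaches it as $c\to0$. To state a quantitative version, let

$$
a=d^2\min(\alpha_1,\alpha_2),\qquad\sigma=\min_{i}p_i(1-p_i),\qquad c_0=a\sigma^2.
$$

**Theorem 4.** *In this two-trader market, if $0<c\le c_0$, then the following hold for $i=1,2$.*

1. *$\limsup_t\mathbb E[(w_i^t-\alpha_i)^2]\le c/(4c_0)$ and $\limsup_t\mathbb E[(p_m^t-p^*)^2]\le d^2c/(4c_0)$.*
2. *$\liminf_t\mathbb E[w_i^t]\ge\alpha_i^2/2$ and $\Pr(w_i^t\to0)=0$.*

*Proof.* By (2), $p=w_1p_1+w_2p_2$. Therefore

$$
p_1-p=-dw_2,\qquad p_2-p=dw_1,\qquad p^*-p=d(w_1-\alpha_1).\tag{5}
$$

We apply Lemma 1 to the chi-squared divergence

$$
V=\frac{\alpha_1^2}{w_1}+\frac{\alpha_2^2}{w_2}-1=\frac{(w_1-\alpha_1)^2}{w_1w_2}.
$$

By (1), $w_i'=w_i(1+u_i)$, where $u_i=c(p_i-p)(X-p)/(p(1-p))$. Since $p(1-p)\ge\sigma$, we have $|u_i|\le c/\sigma\le1/2$. Thus

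$$
\frac1{1+u_i}=1-u_i+\frac{u_i^2}{1+u_i}\le1-u_i+\frac{2c^2}{\sigma^2}.
$$

Using (5) and the identity $\alpha_2w_1-\alpha_1w_2=w_1-\alpha_1$, we find

$$
\sum_i\frac{\alpha_i^2}{w_i}\mathbb E_t[u_i]
=\frac{cd^2(w_1-\alpha_1)}{p(1-p)}\cdot\frac{\alpha_2^2w_1^2-\alpha_1^2w_2^2}{w_1w_2}
=\frac{cd^2(\alpha_2w_1+\alpha_1w_2)}{p(1-p)}\,V\ge4acV.
$$

Let $V'$ be the value of $V$ at the end of the period. As $c\le a\sigma^2$, the last two displays give

$$
\mathbb E_t[V']\le V-4acV+\frac{2c^2}{\sigma^2}(V+1)\le(1-2ac)V+\frac{2c^2}{\sigma^2}.
$$

By Lemma 1, $\limsup_t\mathbb E[V_t]\le c/c_0\le1$.

Part 1 follows from $(w_i-\alpha_i)^2\le V/4$ and (5). For part 2, note that $\alpha_i^2/w_i^t\le1+V_t$. Jensen's inequality gives $\mathbb E[w_i^t]\ge\alpha_i^2/(1+\mathbb E[V_t])$, which yields the first claim. Fatou's lemma gives $\liminf_tV_t<\infty$ almost surely, which yields the second. □

In particular, $\limsup_t|\mathbb E[w_i^t]-\alpha_i|$ and $\limsup_t|\mathbb E[p_m^t]-p^*|$ both tend to zero as $c\to0$. This is the conjecture, read with $t\to\infty$ taken first. Some error must be allowed at fixed $c$, since Bottazzi and Giachini (2019b) show that prices generically do not converge to $p^*$ even on average.

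## Discussion

Selection and coexistence in this market follow from the same one-period estimate, applied to different functions of wealth. When the estimate has no additive term, a geometric series shows that a trader vanishes. When it has a small additive term, it keeps the market near the state in which the price is correct.

Our auxiliary results have limits. The cap in Theorem 2 is a sufficient condition, and we do not claim that it is necessary; Bottazzi and Giachini (2019a) give finer criteria for two traders. Theorem 4 concerns two traders with a common Kelly fraction, and we have not optimized $c_0$. It would be interesting to find an equally simple replacement for $V$ in markets with many traders.
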